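# Dimension-free single-pass recovery of rank-$k$ matrices from a double sketch with worst-case noise takes $k^2$ extra measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double sketch compresses an $n\times n$ complex matrix of rank $k$ into two products with Gaussian matrices of width $r$. Ma, Stöger and Zhu bounded the recovery error when both products are noisy. Their bound has a factor $\sqrt n$, and it assumes that the noise in one sketch is independent of the other sketching matrix. We consider noise that is bounded in Frobenius norm and otherwise arbitrary. For $k\le r\le n/4$ and fixed confidence, the best noise amplification of any decoder has order $\sqrt n/(\sqrt r-\sqrt{k-1})^2$. Hence the factor and the assumption cannot both be removed.

We then take $r\ge2k$ and add a noiseless, non-adaptive third linear sketch with $m\le kn/2$ entries. If it is independent of at least one of the two sketching matrices, the optimal amplification has order $\sqrt{n/(r(r+m/k))}$. In particular, the core sketch of Tropp et al., with side length $O(r)$, gains at most a constant factor. If the third sketch may depend on both matrices, there is an exact threshold. Fewer than $k^2$ entries gain at most a constant factor, while $k^2$ entries that are redundant in the absence of noise give a bound independent of $n$. We apply these results to low-tubal-rank and low-Tucker-rank tensors.

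## 1 Introduction

A matrix that is too large to keep is often replaced by random linear sketches, which can be accumulated in one pass over the data. The double sketch [7, 18] of $X_0\in\mathbb C^{n\times n}$ consists of $SX_0$ and $X_0T$, where $S\in\mathbb C^{r\times n}$ and $T\in\mathbb C^{n\times r}$ are independent Gaussian matrices. If $X_0$ has rank at most $k\le r$, it can almost surely be recovered from these two products.

Ma, Stöger and Zhu [10] studied recovery when both sketches carry noise of size $\epsilon$. Put
$$\rho(s)=\sqrt s-\sqrt{k-1}.$$
At fixed confidence, their error bound has order $\epsilon\sqrt{rn}/\rho(r)$, both for $r=k$ and when $\sqrt r-\sqrt k$ exceeds a suitable constant. The bound does not involve the condition number of $X_0$, and the noise in $SX_0$ is arbitrary. However, it grows with $n$, and the noise in $X_0T$ must be independent of $S$. They ask how robust other schemes are: truncated decoders, structured sketching matrices, the three-sketch method of [16], and the Tucker sketch of [14].

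In this work, we ask for one bound that holds simultaneously for all noise of size $\epsilon$, as is customary in compressed sensing. This covers errors that depend on both sketches, such as those caused by compressing them jointly. For $k\le r\le n/4$, we show that the optimal error has order $\epsilon\sqrt n/\rho(r)^2$.

Our main question is what must be added to the double sketch to remove the factor $\sqrt n$. We allow any noiseless third linear sketch with $m$ entries, chosen before the data are seen. For $2k\le r\le n/4$ and $m\le kn/2$, the optimal ratio of error to noise level is as follows, up to constants depending only on the confidence.

| Third sketch | Optimal amplification |
|---|---|
| none | $\sqrt n/r$ |
| independent of $S$ or of $T$ | $\sqrt{n/(r(r+m/k))}$ |
| unrestricted, $m<k^2$ | $\sqrt n/r$ |
| unrestricted, $m\ge k^2$ | $\min\{\sqrt n/r,\ 1/\rho(\min\{r,m/k\})\}$ |

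In the last row, the lower bound is proved when $m\ge2k^2$ or $n\ge k^4r$.

For fixed $k$ and $r$, an independent third sketch therefore needs order $n$ entries to keep the amplification bounded. A dependent one needs exactly $k^2$. These can be entries of $SX_0T$. We call this matrix the *checksum*, since either noiseless sketch already determines it.

The lower bounds rest on a $k^2$-dimensional family of rank-preserving perturbations that are almost invisible in both sketches. We correct these perturbations so that the third sketch does not see them at all. Near $m=k^2$, this needs an upper bound on the least singular value of a random matrix with independent column blocks.

### 1.1 Low-rank matrix reconstruction

Approximation from noiseless two-sided sketches is studied in [4, 15, 18], and sharp bounds are given in [6]. Nakatsukasa [12] analyzes rounding errors in the generalized Nyström method. The product $SX_0T$ already appears there as the core matrix. Our contribution concerns its role as protection against noise and the least amount of such information that is needed.

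Dimension-free bounds are known when the noise is not chosen against the sketching matrices. For real Gaussian sketches with $r\ge\max\{4k,40\}$ and given noise matrices, Wagner and Zuk [17, Theorem 3] bound the Frobenius error by a constant times $\sqrt{k/r}$ times the spectral norms of the noise. Chen et al. [3] give a perturbation analysis of the generalized Nyström method with Gaussian errors.

Three earlier works are closest to our lower bounds. Krahmer and Stöger [9] show that, under adversarial noise, dimension factors in blind deconvolution and matrix completion reflect ill-conditioning of nuclear norm minimization. Our bounds concern different measurements and apply to every decoder. Cai, Cai and Zhang [2] prove upper and lower bounds for completing an approximately low-rank matrix from a fixed set of rows and columns, with no further measurements. The norm constraint in our decoder is related to their truncation rule. Breiding and Vannieuwenhoven [1] describe the local condition number of low-rank recovery using the measurement map on the tangent space. We estimate a quantity of this kind for arbitrary third sketches.

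### 1.2 Low-tubal-rank tensor recovery

Apply the unitary discrete Fourier transform along the third mode of $\mathcal X_0\in\mathbb C^{n\times n\times n_3}$. The *tubal rank* of $\mathcal X_0$ is the largest rank of the resulting frontal slices [8]. The tensor double sketch of [10] applies the same $S$ and $T$ to every frontal slice, and hence to every transformed slice. When $r\ge\max\{2k,\log n_3\}$, we show that the threshold becomes $k^2n_3$, even if the third sketch mixes the slices.

**Notations.** A Gaussian matrix has i.i.d. standard complex Gaussian entries. We write $\|A\|$, $\|A\|_F$, $A^\dagger$ and $\sigma_j(A)$ for the spectral norm, Frobenius norm, pseudo-inverse and $j$-th largest singular value.

A failure probability $\delta\in(0,1)$ is fixed throughout. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\delta$. For a random variable $\xi\ge0$, we write $\xi\preceq a$ if for every $\eta>0$ there is $c_\eta$, depending only on $\eta$, with $\mathbb P(\xi>c_\eta a)\le\eta$. Such bounds can be added and multiplied, and $\mathbb E\xi^2\le a^2$ implies $\xi\preceq a$.

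For real $s\ge k$,
$$\frac{s-k+1}{2\sqrt s}\le\rho(s)\le\frac{s-k+1}{\sqrt s},\tag{1}$$
and $\rho(s)\asymp\sqrt s$ when $s\ge2k$.

**Organization of the paper.** Section 2 defines the recovery problem. Section 3 states the results, and Section 4 proves them. Section 5 lists the remaining questions. Standard auxiliary facts are in the Appendix.

## 2 Problem formulation and background

Throughout, $1\le k\le r\le n/4$. For $X_0\in\mathbb C^{n\times n}$ of rank at most $k$, the observations are
$$Y=SX_0+Z,\qquad W=X_0T+\tilde Z,\qquad y=\mathcal A(X_0),\tag{2}$$
where $\mathcal A:\mathbb C^{n\times n}\to\mathbb C^m$ is linear. The model of [10] is the case $m=0$, with $T=\tilde S^*$ and $W=\tilde Y^*$ in their notation. Taking $y$ to be noiseless only strengthens our lower bounds.

A *design* is a random seed $\omega$ of which $S$, $T$ and $\mathcal A$ are Borel functions, with $S$ and $T$ independent and Gaussian. A *decoder* is a Borel function $X=D(\omega,Y,W,y)$. It may depend on $k$, $\delta$ and the noise level $\epsilon>0$.

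**Definition 1 (Noise amplification).** A design and a decoder have amplification at most $R$ if, for every fixed $X_0$ of rank at most $k$, with probability at least $1-\delta$ over $\omega$,
$$\|X-X_0\|_F\le R\epsilon\quad\text{for all }Z,\tilde Z\text{ with }\|Z\|_F,\|\tilde Z\|_F\le\epsilon.\tag{3}$$
Let $\mathcal R(m)$ be the infimum of such $R$ over all designs and decoders. Let $\mathcal R_{\rm ind}(m)$ be the infimum when $\mathcal A$ must be independent of $S$ or independent of $T$.

By scaling, these numbers do not depend on $\epsilon$. The matrix $X_0$ has to be fixed before $\omega$ is drawn, because for every $S$ and $T$ some rank-one matrix has both sketches equal to zero.

The estimator $W(SW)^\dagger Y$ analyzed in [10] has infinite amplification when $k<r$. To see this, take unit vectors $v,w$ with $X_0Tv=0$ and $Sw=0$. Let $\tilde Z=\frac\epsilon2wv^*+tS^\dagger$ with $t>0$ small. Then $SW=SX_0T+tI$ is invertible, and
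$$W(SW)^{-1}v=\frac{\epsilon}{2t}w+S^\dagger v.$$
Changing $Z$ from $0$ to $\epsilon ve_1^*$ moves the output by at least $\epsilon^2/(2t)$.

We use the following convex decoder instead.

**Algorithm 1 (Recovery with a checksum).**

*Input:* $Y$, $W$, an estimate $C$ of $SX_0T$, and a number $\kappa>0$.

1. Find $\hat L$ minimizing $\|LC-W\|_F$ subject to $\|L\|\le\kappa$.
2. Return $X=\hat LY$.

Here and below, ties are broken by taking the minimizer of least Frobenius norm. If no checksum was stored, one can use $C=SW$.

## 3 Main results

### 3.1 Low-rank matrix recovery from two noisy sketches

Write $X_0=U\Sigma V^*$, where $U$ and $V$ have $k$ orthonormal columns and $\Sigma$ may be singular. Our first result is deterministic.

**Theorem 1 (Recovery with a checksum).** Suppose that $\sigma_k(SU)\ge1/\kappa$ and $\sigma_k(V^*T)\ge1/\kappa$, and let $C=SX_0T+Z_c$. For all $Z$, $\tilde Z$ and $Z_c$, the output of Algorithm 1 satisfies
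$$\|X-X_0\|_F\le\kappa\|Z\|_F+2\kappa\|\tilde Z\|_F+2\kappa^2\|Z_c\|_F.$$
For Gaussian $S$ and $T$, the hypothesis holds with probability at least $1-\delta$ when $\kappa=e\sqrt{2/\delta}/\rho(r)$.

The dimension enters only through $Z_c$. The choice $C=SW$ gives $Z_c=S\tilde Z$, which can have size $\epsilon\sqrt n$. No decoder avoids the resulting loss.

**Theorem 2 (Two sketches).** For $1\le k\le r\le n/4$,
$$\mathcal R(0)\asymp\frac{\sqrt n}{(\sqrt r-\sqrt{k-1})^2}.$$

Thus a decoder that knows $k$ can drop the independence assumption of [10] and improve the order $\sqrt{rn}/\rho(r)$ by the factor $r-k+1$. Without that assumption, no further improvement is possible.

**Example 1 (Losing the sign).** Let $P$ and $Q$ be the orthogonal projections onto the ranges of $S^*$ and $T$, and set
$$X_0'=-(I-2P)X_0(I-2Q).$$
This matrix is close to $-X_0$, since $\mathbb E\|X_0'+X_0\|_F^2\le8(r/n)\|X_0\|_F^2$. The noise $Z=-SX_0Q$, $\tilde Z=-PX_0T$ has root mean square size $\sqrt{r/n}$ relative to the sketches. It produces
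$$Y=SX_0(I-Q)=SX_0'(I-Q),\qquad W=(I-P)X_0T=(I-P)X_0'T.$$
If the law of $X_0$ is invariant under left and right unitary multiplication, then $X_0$ and $X_0'$ are exchangeable given the data.

### 3.2 Low-rank matrix recovery with a third sketch

**Theorem 3 (Independent third sketch).** For $2k\le r\le n/4$ and $0\le m\le kn/2$,
$$\mathcal R_{\rm ind}(m)\asymp\sqrt{\frac{n}{r\,(r+m/k)}}.$$

The lower bound holds for every law of $\mathcal A$, and $\mathcal A$ may depend arbitrarily on one of $S$ and $T$. Dependence on both changes the answer.

**Theorem 4 (Threshold at $k^2$).** Let $2k\le r\le n/4$ and $0\le m\le kn/2$.

1. If $m<k^2$, then $\mathcal R(m)\asymp\sqrt n/r$.
2. If $m\ge k^2$ and $s=\min\{r,m/k\}$, then
$$\mathcal R(m)\lesssim\min\Big\{\frac{\sqrt n}{r},\ \frac1{\sqrt s-\sqrt{k-1}}\Big\}.$$
The reverse inequality holds if $m\ge2k^2$ or $n\ge k^4r$.

Moreover, $\mathcal R(k^2-1)\gtrsim\sqrt n/r$ and $\mathcal R(k^2)\lesssim\sqrt k$ for all $k\le r\le n/4$.

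The design for $m=k^2$ stores a $k\times k$ block of $SX_0T$. It must be accumulated from $X_0$ along with the two sketches. By Theorem 1, the bound remains independent of $n$ when this block is itself noisy. All upper bounds in Theorems 2–4 are attained by solving at most three convex programs, none of which uses $\epsilon$.

**Remark 1 (Structured sketches).** The proofs of the lower bounds in Theorems 2 and 4 use only that $S$ and $T$ have rank $r$ and that $\|S\|,\|T\|\preceq\sqrt n$. Theorem 3 also uses $\mathbb EP=\mathbb EQ=(r/n)I$. All these lower bounds therefore hold for subsampled randomized Fourier and Hadamard transforms, sampled without replacement and scaled to have entries of modulus one.

The next corollary treats the schemes of [16] and [14].

**Corollary 1 (Core sketches).** Let $2k\le r\le n/4$ and $k\le\ell\le n/4$. All sketching matrices below are independent and Gaussian.

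1. If the third sketch is $\Phi X_0\Psi$, with $\Phi\in\mathbb C^{\ell\times n}$ and $\Psi\in\mathbb C^{n\times\ell}$, the best amplification over all decoders is $\asymp\sqrt{n/(r(r+\ell))}$.
2. Let $N\ge2$ and $Nr+2\ell\le n/2$, and consider tensors $\mathcal X_0\in(\mathbb C^n)^{\otimes N}$ of Tucker rank at most $(k,\dots,k)$. Each of the $N$ unfoldings is multiplied by an $n^{N-1}\times r$ matrix and observed with noise of Frobenius norm at most $\epsilon$. The core sketch $\mathcal X_0\times_1\Phi_1\cdots\times_N\Phi_N$, with $\Phi_i\in\mathbb C^{\ell\times n}$, is observed exactly. Then every decoder has amplification $\gtrsim\sqrt{n/(r(Nr+\ell))}$.

In part 1, a core with $\ell=O(r)$ gains at most a constant factor. If $\ell\asymp\sqrt{nr}$, the core takes as much memory as the other two sketches, and the amplification still has order $n^{1/4}r^{-3/4}$.

### 3.3 Application to sketching low-tubal-rank tensors

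Define $\mathcal R^{\rm t}(m)$ and $\mathcal R^{\rm t}_{\rm ind}(m)$ as in Definition 1, for $n\times n\times n_3$ tensors of tubal rank at most $k$ and the sketch of Section 1.2. Errors and noise are measured in the tensor Frobenius norm, and $\mathcal A$ is any linear map from tensors to $\mathbb C^m$.

**Corollary 2 (Low-tubal-rank tensors).** Let $\max\{2k,\log n_3\}\le r\le n/4$.

1. If $m<k^2n_3$, then $\mathcal R^{\rm t}(m)\asymp\sqrt n/r$.
2. We have $\mathcal R^{\rm t}(k^2n_3)\lesssim\sqrt{kn_3}$ and $\mathcal R^{\rm t}(2krn_3)\lesssim1/\sqrt r$.
3. If $m\le knn_3/2$, then $\mathcal R^{\rm t}_{\rm ind}(m)\asymp\sqrt{n/\big(r(r+m/(kn_3))\big)}$.

## 4 Proof of main results

The upper bounds all reduce to Theorem 1. The lower bounds start from the two-point principle of optimal recovery [11]: a decoder cannot be accurate on two distant matrices that can produce the same data. One such pair is not enough here, because the decoder may fail on a set that depends on $\omega$. Lemma 1 shows that it suffices to find a nearly invisible tangent direction at a typical matrix. We then construct such directions for each kind of third sketch.

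### 4.1 Proof of Theorem 1

Let $L_0=U(SU)^\dagger$ and $L_0'=(V^*T)^\dagger V^*$. Both have spectral norm at most $\kappa$, and
$$L_0SX_0=X_0=X_0TL_0'.$$
Since $L_0$ is feasible and $L_0C-W=L_0Z_c-\tilde Z$,
$$\|\hat LC-W\|_F\le\kappa\|Z_c\|_F+\|\tilde Z\|_F.$$
The error bound now follows from
$$X-X_0=\hat LZ+(\hat LS-I)X_0TL_0'=\hat LZ+\big(\hat LC-W-\hat LZ_c+\tilde Z\big)L_0'.$$
The last assertion is Lemma 4 with $t=\sqrt{\delta/2}$, applied to $SU$ and $T^*V$. ∎

### 4.2 Proof of Theorem 2

For the upper bound, apply Theorem 1 with $C=SW$ and with $\delta/2$ in place of $\delta$. The error is at most $(3\kappa+2\kappa^2\|S\|)\epsilon$. Since $\|S\|\preceq\sqrt n$ and $\rho(r)\le\sqrt n$, this gives $\mathcal R(0)\lesssim\sqrt n/\rho(r)^2$.

The following lemma is used in all of our lower bounds.

**Lemma 1.** Let $\mathcal V$ be a finite-dimensional complex normed space, $\mathcal A$ a linear map on $\mathcal V$, and $\nu$ a seminorm on $\mathcal V$. Let $F:\mathbb C^h\to\mathcal V$ be polynomial, and let $\mu$ be the standard Gaussian measure on $\mathbb C^h$. With $\inf\emptyset=\infty$, put
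$$\Gamma(\theta)=\inf\{\nu(\Delta):\ \Delta\in\operatorname{Im}dF_\theta\cap\ker\mathcal A,\ \|\Delta\|_{\mathcal V}=1\}.$$
Suppose that a universally measurable set $\mathcal G\subset\mathcal V$ satisfies
$$X,X'\in\mathcal G,\quad\mathcal A(X)=\mathcal A(X'),\quad\nu(X-X')\le2\quad\Longrightarrow\quad\|X-X'\|_{\mathcal V}\le2R.\tag{4}$$
Then, for every $\lambda>0$,
$$\limsup_{t\to\infty}\mu\{\theta:tF(\theta)\in\mathcal G\}\le\mu\{\Gamma\ge\lambda\}+2R\lambda.$$

*Proof.* The derivative of the polynomial map $\mathcal A\circ F$ attains its maximal rank on an open set of full measure. Let $\theta_0$ be a point of this set with $\Gamma(\theta_0)<\lambda$. Choose $v$ such that $\Delta=dF_{\theta_0}(v)$ has norm one, $\mathcal A(\Delta)=0$ and $\nu(\Delta)<\lambda$.

By the constant rank theorem, there are smooth coordinates $(x,\tau)\in\mathbb R^{2h-1}\times\mathbb R$ near $\theta_0$ in which $\mathcal A\circ F$ does not depend on $\tau$, and $\partial_\tau=v$ at $\theta_0$. Restrict to a coordinate box on which $\|\partial_\tau F-\Delta\|_{\mathcal V}\le1/2$ and $\nu(\partial_\tau F)\le\lambda$. On this box,
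$$\|F(x,\tau)-F(x,\tau')\|_{\mathcal V}\ge\tfrac12|\tau-\tau'|,\qquad\nu\big(F(x,\tau)-F(x,\tau')\big)\le\lambda|\tau-\tau'|.$$

Suppose that $tF(x,\tau)$ and $tF(x,\tau')$ lie in $\mathcal G$ and that $|\tau-\tau'|\le2/(t\lambda)$. Then (4) gives $|\tau-\tau'|\le4R/t$. So, for each $x$, the set of $\tau$ with $tF(x,\tau)\in\mathcal G$ fills at most a fraction $2R\lambda$ of any interval of length $2/(t\lambda)$.

The measure $\mu$ has a continuous density in these coordinates. Taking Riemann sums in $\tau$ gives
$$\limsup_{t\to\infty}\int\psi\,\mathbf 1_{\{tF\in\mathcal G\}}\,d\mu\le2R\lambda\int\psi\,d\mu$$
for every continuous $\psi\ge0$ with compact support in the box.

Let $\Omega$ be the union of all these open boxes, so that $\mu(\Omega^c)\le\mu\{\Gamma\ge\lambda\}$. For compact $\Omega'\subset\Omega$, choose finitely many functions $\psi_i$ as above with $\mathbf 1_{\Omega'}\le\sum_i\psi_i\le1$. The limit superior in the lemma is then at most $1-\mu(\Omega')+2R\lambda$. Let $\Omega'$ increase to $\Omega$. ∎

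**Reduction to tangent directions.** Fix a design and a decoder with amplification at most $R$, and take $\epsilon=1$. Let $\mathcal G_\omega$ be the set of $X_0$ for which (3) holds at $\omega$. The set of such pairs $(\omega,X_0)$ is the complement of a projection of a Borel set, so it is universally measurable.

Set $\nu(\Delta)=\max\{\|S\Delta\|_F,\|\Delta T\|_F\}$. Then $\mathcal G_\omega$ satisfies (4) in the Frobenius norm, because the exact sketches of $(X+X')/2$ are admissible observations for both $X$ and $X'$.

Take $F(G,H)=GH$, where $G\in\mathbb C^{n\times k}$ and $H\in\mathbb C^{k\times n}$ are Gaussian and $G,H,\omega$ are independent. By Fubini's theorem, $\mathbb P(tGH\in\mathcal G_\omega)\ge1-\delta$ for every $t$. Lemma 1 and the reverse Fatou lemma give
$$1-\delta\le\mathbb P(\Gamma\ge\lambda)+2R\lambda.$$
Choosing $\lambda$ with $\mathbb P(\Gamma\ge\lambda)\le(1-\delta)/2$ shows that $\Gamma\preceq a$ implies $R\gtrsim1/a$.

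Call the matrices $\dot GH+G\dot H$ *tangent*. With $P$ and $Q$ as in Example 1, define
$$\gamma=\inf\Big\{\frac{\max\{\|P\Delta\|_F,\|\Delta Q\|_F\}}{\|\Delta\|_F}:\ \Delta\ne0\text{ tangent},\ \mathcal A(\Delta)=0\Big\}.$$
Since $S=SP$ and $T=QT$, we have $\Gamma\le\max\{\|S\|,\|T\|\}\,\gamma$. Hence
$$\sqrt n\,\gamma\preceq a\quad\Longrightarrow\quad R\gtrsim1/a.\tag{5}$$

**The nearly invisible directions.** Write
$$G_1=PG,\qquad G_2=G-G_1,\qquad H_1=HQ,\qquad H_2=H-H_1.$$
Given $\omega$, in suitable orthonormal bases, these are independent Gaussian matrices of sizes $r\times k$, $(n-r)\times k$, $k\times r$ and $k\times(n-r)$. Since $n-r\ge3n/4\ge3k$, Lemma 4 gives
$$\|G_1\|,\|H_1\|\preceq\sqrt r,\qquad\|H\|\preceq\sqrt n,\qquad\frac1{\sigma_k(G_2)},\frac1{\sigma_k(H_2)}\preceq\frac1{\sqrt n}.\tag{6}$$
For $M\in\mathbb C^{k\times k}$, the matrix
$$\Delta_M=GMH_2-G_1MH=G_2MH_2-G_1MH_1$$
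is tangent, and
$$P\Delta_M=\Delta_MQ=-G_1MH_1,\qquad\|\Delta_M\|_F\ge\sigma_k(G_2)\sigma_k(H_2)\|M\|_F.\tag{7}$$

Now let $m=0$. Take $M=uv^*$, with unit vectors satisfying $\|G_1u\|=\sigma_k(G_1)$ and $\|v^*H_1\|=\sigma_k(H_1)$. Both singular values are $\preceq\rho(r)$. This standard fact is also the case $d=1$, $\Pi=I$ of Lemma 3 below. By (6) and (7), $\gamma\preceq\rho(r)^2/n$, and (5) gives the lower bound. ∎

### 4.3 Proof of Theorem 3

**Lower bound.** We correct the terms $GMH_2$ and $G_1MH$ of $\Delta_M$ separately.

**Lemma 2.** Let $\|M\|_F=1$. Suppose that $E\in\mathbb C^{n\times k}$ and $E'\in\mathbb C^{k\times n}$ satisfy
$$\mathcal A(EH)=\mathcal A(G_1MH),\qquad\mathcal A(GE')=\mathcal A(GMH_2),\qquad E'Q=0.$$
Put
$$a=\|G_1\|\|H_1\|+\|G_1\|\|E'\|_F+\|H\|\|E\|_F,\qquad b=\sigma_k(G_2)\|MH_2-E'\|_F.$$
If $b>0$, then $\gamma\le2a/b$.

*Proof.* The matrix $\Delta=\Delta_M+EH-GE'$ is tangent and lies in $\ker\mathcal A$. Moreover,
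$$P\Delta=-G_1MH_1+PEH-G_1E',\qquad\Delta Q=-G_1MH_1+EH_1,$$
$$(I-P)\Delta=G_2(MH_2-E')+(I-P)EH.$$
The first two matrices have Frobenius norm at most $a$, and the third has Frobenius norm at least $b-a$. This proves the claim when $a\le b/2$. Otherwise, note that $G(MH_2-E')$ is a nonzero tangent matrix in $\ker\mathcal A$, so $\gamma\le1<2a/b$. ∎

Let $\mathcal H=\{B\in\mathbb C^{k\times n}:BQ=0\}$. Within $\mathcal H$, let $\Pi'$ be the orthogonal projection onto the orthogonal complement of the kernel of $B\mapsto\mathcal A(GB)$. It has rank at most $m$ and depends only on $(\omega,G)$. We always take
$$E'=\Pi'(MH_2),$$
which meets the conditions of Lemma 2.

Let $M=I/\sqrt k$. Given $(\omega,G)$, the matrix $H_2$ is standard Gaussian in $\mathcal H$, and $\dim\mathcal H\ge3kn/4$. The conditional mean of $\|E'\|_F^2$ is therefore at most $m/k$. Since $m\le kn/2$, the conditional mean of $\|MH_2-E'\|_F^2$ is at least $n/4$. Lemma 5 gives $\|MH_2-E'\|_F^{-1}\preceq n^{-1/2}$. By (6) and Lemma 2, any admissible $E$ with $\|E\|_F\preceq\alpha$ yields
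$$\sqrt n\,\gamma\preceq\frac r{\sqrt n}+\sqrt{\frac{rm}{kn}}+\alpha.\tag{8}$$
So far, $\mathcal A$ was allowed to depend on both $S$ and $T$.

After transposing if necessary, assume now that $\mathcal A$ is independent of $S$. In $\mathbb C^{n\times k}$, let $\Pi$ project onto the orthogonal complement of the kernel of $B\mapsto\mathcal A(BH)$. Then $E=\Pi(G_1)/\sqrt k$ is admissible.

The projection $\Pi$ depends only on $(\mathcal A,H)$, so it is independent of $G_1=PG$. Since $\mathbb EP=(r/n)I$, the vector of entries of $G_1$ is centered with covariance $(r/n)I$. Thus
$$\mathbb E\|E\|_F^2=\frac r{kn}\,\mathbb E\operatorname{rank}\Pi\le\frac{rm}{kn}.$$
Now (8) and (5) give the lower bound.

**Upper bound.** If $m\le4kr$, ignore the third sketch and use Theorem 2. Otherwise put $\ell=\lfloor m/(2k)\rfloor$, so that $r\le\ell\le n/4$ and $\ell\asymp r+m/k$. Draw fresh Gaussian matrices $\Phi\in\mathbb C^{\ell\times n}$ and $\Psi\in\mathbb C^{n\times\ell}$. Let $\mathcal A$ record the first $k$ rows and the first $k$ columns of $C=\Phi X_0\Psi$. These are at most $m$ numbers, and by Lemma 6 they almost surely determine $C$.

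By Lemma 4, there is $K=K(\delta)$ such that the following hold together with probability at least $1-\delta$:

- $\sigma_k(SU)$ and $\sigma_k(V^*T)$ are at least $\sqrt r/K$;
- all singular values of $\Phi U$ and $V^*\Psi$ lie in $[\sqrt\ell/K,K\sqrt\ell]$;
- $\|\Phi\|$ and $\|\Psi\|$ are at most $K\sqrt n$.

We first estimate $X_0\Psi$. The matrix $B_0=(V^*T)^\dagger V^*\Psi$ satisfies $X_0TB_0=X_0\Psi$ and $\|B_0\|\le\beta:=K^2\sqrt{\ell/r}$. Let $\hat B$ minimize $\|\Phi WB-C\|_F$ subject to $\|B\|\le\beta$. Since
$$\Phi WB-C=\Phi X_0(TB-\Psi)+\Phi\tilde ZB,$$
comparison with $B_0$ gives $\|\Phi X_0(T\hat B-\Psi)\|_F\le2K\beta\sqrt n\,\epsilon$. The columns of $X_0(T\hat B-\Psi)$ lie in the range of $U$. Therefore
$$\|W\hat B-X_0\Psi\|_F\le\big(2K^2\sqrt{n/\ell}+1\big)\beta\epsilon\lesssim\epsilon\sqrt{n/r}.$$
The transposed procedure estimates $\Phi X_0$ from $Y$ and $C$ with the same accuracy.

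We now have a noisy double sketch with matrices $\Phi$ and $\Psi$, together with its exact checksum $C$. Theorem 1 with $\kappa=K/\sqrt\ell$ gives an error $\lesssim\epsilon\sqrt{n/(r\ell)}$. ∎

### 4.4 Proof of Theorem 4

**Upper bounds.** Ignoring the third sketch gives $\mathcal R(m)\lesssim\sqrt n/r$ when $r\ge2k$.

For $m\ge k^2$, put $\ell=\lfloor(s+k)/2\rfloor$, so that $k\le\ell\le s\le r$. Keep only the first $\ell$ rows of $S$ and $Y$ and the first $\ell$ columns of $T$ and $W$. Let $\mathcal A$ record the first $k$ rows and columns of the resulting $\ell\times\ell$ checksum. These are $k(2\ell-k)\le m$ numbers, and by Lemma 6 they almost surely determine that checksum.

Theorem 1 gives amplification $\lesssim1/\rho(\ell)$. Since $\ell-k+1\ge(s-k+1)/3$, (1) gives $\rho(\ell)\ge\rho(s)/6$. This construction needs only $r\ge k$, so it also proves $\mathcal R(k^2)\lesssim\sqrt k$ in that range.

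**Lower bound for $m<k^2$.** The linear map $M\mapsto\mathcal A(\Delta_M)$ from $\mathbb C^{k\times k}$ to $\mathbb C^m$ has a nonzero kernel. By (6) and (7),
$$\gamma\le\frac{\|G_1\|\|H_1\|}{\sigma_k(G_2)\sigma_k(H_2)}\preceq\frac rn.$$
By (5), $\mathcal R(m)\gtrsim\sqrt n/r$. This also needs only $r\ge k$.

**Lower bound for $m\ge2k^2$.** In the space $\{B\in\mathbb C^{n\times k}:PB=B\}\cong\mathbb C^{r\times k}$, let $\Pi$ project onto the orthogonal complement of the kernel of $B\mapsto\mathcal A(BH)$. Its rank is at most $\min\{m,kr\}=ks$. The choice $E=\Pi(G_1M)$ is admissible in Lemma 2.

Given $(\omega,H)$, the projection $\Pi$ is fixed and $G_1$ is standard Gaussian in this space. For $M=I/\sqrt k$, we get $\mathbb E\|E\|_F^2\le s$. Also $rm/(kn)\le s$. For all $k^2\le m\le kn/2$, (8) therefore gives
$$\sqrt n\,\gamma\preceq r/\sqrt n+\sqrt s.\tag{9}$$
If $m\ge2k^2$, then $s\ge2k$ and $\sqrt s\asymp\rho(s)$. The claim follows from (5).

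**Lower bound for $k^2\le m<2k^2$ and $n\ge k^4r$.** Here we choose $M$ to minimize $\|\Pi(G_1M)\|_F$. The proof of the next lemma extends the test-vector argument of Rudelson and Vershynin [13] from single columns to column blocks.

**Lemma 3.** Let $G\in\mathbb C^{r\times k}$ be Gaussian, let $d\ge1$, and let $s\ge k$ be real. For every fixed orthogonal projection $\Pi$ on $\mathbb C^{r\times d}$ of rank at most $sd$,
$$\sigma:=\min\{\|\Pi(GM)\|_F:\ M\in\mathbb C^{k\times d},\ \|M\|_F=1\}\preceq\rho(s).$$

*Proof.* Let $q=\operatorname{rank}\Pi$ and $p=s-k+1\ge1$, and identify the range of $\Pi$ with $\mathbb C^q$. The map $M\mapsto\Pi(GM)$ has matrix $J=[J_1,\dots,J_k]$. Here $J_iz=\Pi(g_iz^\top)$ for $z\in\mathbb C^d$, and $g_i$ is the $i$-th column of $G$. The blocks are independent, and $\mathbb EJ_iJ_i^*=I_q$.

First, $\sigma^2\le\|J_1\|_F^2/d\preceq s$. This proves the lemma if $k=1$ or $s\ge2k$. So let $k\ge2$ and $s<2k$. The minors of $J$ are polynomials in $G$, so its rank is almost surely constant. We may assume that $J$ is almost surely injective, since otherwise $\sigma=0$.

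Put $J'=[J_2,\dots,J_k]$. For $1\le i\le k$, let $\Theta_i$ project onto the orthogonal complement of the span of the blocks $J_j$ with $j\notin\{1,i\}$. This projection is independent of $J_i$, so
$$\mathbb E\|\Theta_iJ_i\|_F^2=\mathbb E\operatorname{rank}\Theta_i\le q-(k-2)d\le2pd.$$

By the Schur complement formula, the diagonal blocks of $(J'^*J')^{-1}$ are $(J_i^*\Theta_iJ_i)^{-1}$ for $2\le i\le k$. Their traces sum to $\|J'^\dagger\|_F^2$. The arithmetic–harmonic mean inequality, applied to their $(k-1)d$ eigenvalues, gives
$$\frac1{\|J'^\dagger\|_F^2}\le\frac{\sum_{i=2}^k\|\Theta_iJ_i\|_F^2}{(k-1)^2d^2}\preceq\frac p{(k-1)d}.$$
Given $J'$, the variable $\|J'^\dagger J_1\|_F^2$ is a positive semidefinite quadratic form in $g_1$ with mean $\|J'^\dagger\|_F^2$. By Lemma 5, its reciprocal is also $\preceq p/((k-1)d)$.

Finally, the test matrix $\Xi=\begin{pmatrix}I_d\\-J'^\dagger J_1\end{pmatrix}$ satisfies $J\Xi=\Theta_1J_1$. Hence
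$$\sigma^2\le\frac{\|J\Xi\|_F^2}{\|\Xi\|_F^2}\le\frac{\|\Theta_1J_1\|_F^2}{\|J'^\dagger J_1\|_F^2}\preceq\frac{p^2}{k-1}\le16\rho(s)^2.$$
The last step uses $s\le4(k-1)$ and (1). ∎

Apply Lemma 3 to $G_1$ with $d=k$, conditionally on $(\omega,H)$. It gives $M$ with $\|M\|_F=1$ and $\|E\|_F\preceq\rho(s)$.

This $M$ depends on $H$, so we bound $E'$ uniformly in $M$. By the Cauchy–Schwarz inequality,
$$\|E'\|_F^2\le\sum_{i,j=1}^k\|\Pi'(e_ie_j^*H_2)\|_F^2.$$
For each $j$, the covariances of $e_1e_j^*H_2,\dots,e_ke_j^*H_2$, given $(\omega,G)$, sum to the identity on $\mathcal H$. The right side thus has mean at most $km<2k^3$, and $\|E'\|_F\preceq k^{3/2}$. Since $n\ge k^4r\ge k^5$, we get $\|E'\|_F/\sigma_k(H_2)\preceq1/k$.

Fix $\eta>0$. If $k\ge k_0(\eta)$, this ratio is at most $1/2$ with probability at least $1-\eta/2$. In that case $\|MH_2-E'\|_F\ge\sigma_k(H_2)/2$. By (6) and Lemma 2, with probability at least $1-\eta$,
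$$\sqrt n\,\gamma\le c_\eta\Big(\frac r{\sqrt n}+\sqrt{\frac{rk^3}n}+\rho(s)\Big)\le c_\eta\Big(\frac r{\sqrt n}+3\rho(s)\Big).$$
Here we used $rk^3/n\le1/k$ and $\rho(s)\ge1/(2\sqrt k)$.

If $k<k_0(\eta)$, then $\sqrt s\le3k_0\rho(s)$, and (9) gives the same bound with another constant depending only on $\eta$. Thus $\sqrt n\,\gamma\preceq r/\sqrt n+\rho(s)$, and (5) completes the proof. ∎

### 4.5 Proof of Corollaries

*Proof of Corollary 1.* By Lemma 6, for each $X_0$ the matrix $\Phi X_0\Psi$ can almost surely be computed from $k(2\ell-k)\le kn/2$ of its entries. A decoder for the whole core sketch therefore gives a decoder for these entries with the same guarantee. Theorem 3 gives the lower bound in part 1. The upper bound follows from Theorem 2 if $\ell\le r$, and from the decoder of Section 4.3 otherwise.

For part 2, restrict to tensors $X_0\otimes e_1\otimes\dots\otimes e_1$. Up to transposition, the first two factor sketches form a Gaussian double sketch of $X_0$. Leave the other factor sketches noiseless. Each of them consists of $r$ linear functionals of $X_0$. The core sketch is determined by the seed and $\Phi_1X_0\Phi_2^\top$.

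By Lemma 6, all observations beyond the first two sketches can almost surely be computed from $m\le2k\ell+(N-2)r\le kn/2$ linear functionals that are independent of $(S,T)$. Since $r+m/k\le2(Nr+\ell)$, Theorem 3 gives the claim. ∎

*Proof of Corollary 2.* The mode-3 transform preserves Frobenius norms, so we work with $n_3$ matrices of rank at most $k$. By Lemma 4, for each $\eta\in(0,1)$ there is $K(\eta)$ with the following property. An $a\times k$ Gaussian matrix with $a\ge r$ has all singular values in $[\sqrt a/K,K\sqrt a]$, except with probability at most $\eta e^{-r}\le\eta/n_3$. These bounds therefore hold on all slices simultaneously, with constants independent of $n_3$.

For the lower bounds, identify a tensor with the block diagonal matrix of its transformed slices. Apply Lemma 1 to $F(G,H)=GH$, where $G$ and $H$ are block diagonal with $n_3$ independent Gaussian blocks each. Repeat $P$ and $Q$ along the diagonal, and restrict $M$, $E$, $E'$ and the spaces on which $\Pi$ and $\Pi'$ act to block diagonal matrices. Then (5), (7) and Lemma 2 are unchanged, and (6) holds by the preceding paragraph.

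The matrix $M$ now ranges over a space of dimension $k^2n_3$. The kernel argument of Section 4.4 gives the lower bound in part 1. For part 3, take $M=I/\sqrt{kn_3}$. We have $\dim\mathcal H\ge3knn_3/4$, and the entries of the diagonal blocks of $G_1$ still have covariance $(r/n)I$. The argument of Section 4.3 applies with $m/(kn_3)$ in place of $m/k$.

For the upper bounds, give each slice $\lfloor m/n_3\rfloor$ measurements and decode it separately. Our decoders do not use $\epsilon$, so the error on each slice is bounded in terms of the noise on that slice. Summing the squared errors proves parts 1 and 3.

For part 2, use the construction of Section 4.4. With $\ell=r$, take $\kappa=K/\sqrt r$. With $\ell=k$, take $\kappa=e\sqrt{2n_3/\delta}/\rho(k)$, which is valid on all slices by Lemma 4 and a union bound. ∎

## 5 Conclusion

Under worst-case noise, the factor $\sqrt n$ in the bound of [10] cannot be removed by a better decoder, by Fourier or Hadamard sketches, or by a core sketch of comparable width. It is removed by storing $k^2$ entries of $SX_0T$, and no smaller non-adaptive linear sketch removes it.

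Several questions remain. When $k^2\le m<2k^2$ and $n<k^4r$, our bounds on $\mathcal R(m)$ can differ by a factor of order $k$. Our general lower bounds use matrices that are very large compared with the noise. Example 1 shows an effect at a finite noise level for two sketches, but we have not determined the optimal error at each signal-to-noise ratio. For Tucker tensors we have only a lower bound. Finally, we do not know whether $k^2$ measurements are still necessary if they may be chosen after the noisy sketches are seen.

## A Technical lemmas

The following facts are standard. We include proofs in the forms used above.

**Lemma 4 (Extreme singular values).** Let $G$ be an $a\times k$ Gaussian matrix with $a\ge k$. For $t>0$,
$$\mathbb P\big(\sigma_k(G)\le t\rho(a)/e\big)\le t^{2(a-k+1)},\qquad\mathbb P\big(\|G\|>\sqrt2(\sqrt a+\sqrt k+t)\big)\le2e^{-t^2/2}.$$

*Proof.* A real standard Gaussian $a\times k$ matrix has norm greater than $\sqrt a+\sqrt k+t$ with probability at most $e^{-t^2/2}$ [19, Theorem II.13]. Applying this to the real and imaginary parts of $\sqrt2G$ gives the second bound.

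For the first bound we follow [5]. Put $b=a-k$ and $p=b+1$. The unordered eigenvalues of $G^*G$ have the Laguerre density
$$c_{k,b}^{-1}\prod_{i<j}(x_i-x_j)^2\prod_ix_i^be^{-x_i},\qquad c_{k,b}=\prod_{j=1}^kj!\,(b+j-1)!.$$
If $x_1$ is the smallest, then $(x_j-x_1)^2\le x_j^2$. Integrating out the other eigenvalues gives
$$\mathbb P(\sigma_k(G)^2\le x)\le\frac{k\,c_{k-1,b+2}}{c_{k,b}}\,\frac{x^p}p=\frac{a!\,x^p}{(k-1)!\,(p!)^2}\le\Big(\frac{e^2ax}{p^2}\Big)^p.$$
Now use $\rho(a)\le p/\sqrt a$. ∎

**Lemma 5 (Small values of quadratic forms).** Let $\xi$ be a positive semidefinite Hermitian form in a standard complex Gaussian vector, with $\mathbb E\xi>0$. Then $\mathbb P(\xi\le t\,\mathbb E\xi)\le et$ for all $t>0$.

*Proof.* We may assume that $\xi=\sum_ja_j|g_j|^2$ with $a_j\ge0$ and $\sum_ja_j=1$. Then
$$\mathbb P(\xi\le t)\le e\,\mathbb Ee^{-\xi/t}=e\prod_j(1+a_j/t)^{-1}\le et.\qquad∎$$

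**Lemma 6 (Skeleton formula).** Let $X_0$ be fixed, of rank at most $k\le\ell$. Let $C=\Phi X_0\Psi$, with $\Phi\in\mathbb C^{\ell\times n}$ and $\Psi\in\mathbb C^{n\times\ell}$ Gaussian. Denote the first $k$ columns of $C$, its first $k$ rows, and their intersection by $C_{\rm col}$, $C_{\rm row}$ and $C_{11}$. Then $C=C_{\rm col}C_{11}^\dagger C_{\rm row}$ almost surely.

*Proof.* Let $\Phi'$ be the first $k$ rows of $\Phi$, and let $\Psi'$ be the first $k$ columns of $\Psi$. Almost surely, $\Phi'U$ and $V^*\Psi'$ are invertible. Put $A_1=\Phi U(\Phi'U)^{-1}$ and $A_2=(V^*\Psi')^{-1}V^*\Psi$. Then $C=A_1C_{11}A_2$, $C_{\rm col}=A_1C_{11}$ and $C_{\rm row}=C_{11}A_2$. The claim follows from $C_{11}C_{11}^\dagger C_{11}=C_{11}$. ∎
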